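# Minimax-Optimal Cutting Planes in Deterministic Quadratic Time and Applications to Convex Optimization and Online Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a deterministic *cutting-plane method* that makes the minimax number of oracle queries and spends $O(d^2)$ amortized arithmetic operations on each. On the $d$-dimensional unit ball, it reaches accuracy $\varepsilon$ after $O(d\log(1+1/(d\varepsilon^2)))$ queries, which is optimal for every $d$ and every $\varepsilon\le1/4$. The ellipsoid method has the same cost per query, but its query bound is larger by a factor of $d$. Earlier methods with nearly optimal query bounds and nearly quadratic cost use randomization and fast matrix multiplication. Ours uses neither, and it removes the $\log d$ term from the bounds of Jiang et al. (2020). The algorithm applies the *curvature revocation* of Gupta et al. (2026) and Sakaue (2026) to normalized cuts, and compresses its state to a simplex every $O(d)$ rounds. As applications, we obtain query-optimal methods with quadratic overhead for nonsmooth convex minimization and saddle-point problems. For online classification at margin $\varepsilon$, we obtain a proper deterministic learner that uses $O(d^2)$ amortized operations per mistake and makes the minimax number $O(d\log(1+1/(d\varepsilon^2))+L)$ of mistakes, where $L$ is the comparator's hinge loss.

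## 1 Introduction

A cutting-plane method searches for an unknown point with the help of an oracle that returns halfspaces. In round $t$, the learner queries $z_t\in\mathbb R^d$ and receives a vector $g_t$ with $0<\|g_t\|_2\le1$. We write
$$r_t(u):=\langle g_t,z_t-u\rangle$$
and call $\{u:r_t(u)\ge0\}$ the *cut* of round $t$. A separating hyperplane, a subgradient, and a misclassified example each give such a cut.

Following Nemirovski et al. (2010), we measure progress by a *certificate*, which is a probability vector $p$ on the rounds played. Its *residual* on the Euclidean unit ball $\mathbb B_2^d$ is
$$\operatorname{Res}(p):=\max_{u\in\mathbb B_2^d}\sum_t p_t\,r_t(u).$$
A residual of at most $\varepsilon$ proves that no point of the ball satisfies every cut with slack above $\varepsilon$. In convex minimization and in convex–concave games, it also yields an $\varepsilon$-accurate solution.

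Two costs matter: the number of queries and the computation between them. The center-of-gravity method needs $O(d\log(1/\varepsilon))$ queries but must compute centroids (Levin, 1965; Newman, 1965). The ellipsoid method needs $O(d^2)$ operations per query but $O(d^2\log(1/\varepsilon))$ queries (Yudin and Nemirovski, 1976; Shor, 1977). Vaidya (1996) obtains $O(d\log(d/\varepsilon))$ queries at the cost of a matrix inversion for each. Lee et al. (2015) and Jiang et al. (2020) reduce that cost to nearly quadratic and quadratic, respectively, using random sketches and fast matrix multiplication.

We ask whether a deterministic method can combine the optimal number of queries with the per-query cost of the ellipsoid method. To our knowledge, this has been open even up to logarithmic factors.

### 1.1 Contributions

We answer the question affirmatively. Throughout, let
$$C:=2^{12}\qquad\text{and}\qquad Q_d(\varepsilon):=d\log\Bigl(1+\frac1{d\varepsilon^2}\Bigr)\quad(0<\varepsilon\le1).$$

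**Theorem 1.** *For all replies and every $T\ge1$, the deterministic Algorithm 2 uses at most $T$ rounds and $O(Td^2)$ arithmetic operations to produce a certificate $p$ with*
$$\operatorname{Res}(p)\le\frac{7\cdot2^{-T/(3Cd)}}{\sqrt{\min\{T,d\}}}.\tag{1}$$
*In particular, the residual is at most $\varepsilon$ after $O(Q_d(\varepsilon))$ rounds.*

Appendix A shows that $\Omega(Q_d(\varepsilon))$ rounds are necessary for every $d$ and every $\varepsilon\le1/4$. The bound is never worse in order than the classical bounds $\varepsilon^{-2}$ and $d\log(2/\varepsilon)$, and it can improve on both. At $\varepsilon^{-2}=d\log d$, they have order $d\log d$, whereas $Q_d(\varepsilon)\asymp d\log\log d$.

A variant tolerates cuts that exclude the comparator. Define the *hinge loss* $L_T(u):=\sum_{t=1}^T[1-r_t(u)/\varepsilon]_+$.

**Theorem 2.** *Given $\varepsilon\in(0,1]$, the deterministic Algorithm 3 satisfies, for all replies, all $u\in\mathbb B_2^d$, and all $T\ge1$,*
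$$T\le c\,Q_d(\varepsilon)+240\,L_T(u),$$
*where $c$ is a universal constant. Its first $T$ rounds take $O(Td^2)$ arithmetic operations.*

We have not optimized the constants, which are large.

**Method.** We start from the revocation idea of Gupta et al. (2026), in the form given by Sakaue (2026). Each cut adds a quadratic term, whose curvature is withdrawn once the iterate has moved far along the cut's normal. Each withdrawal releases enough potential to pay for the round that created the term. Those papers use this fact to bound a cumulative regret. We use it to obtain geometric convergence, through three changes.

1. We normalize each cut in the current metric. Every surviving term then multiplies the determinant by a constant factor while the potential grows only additively.
2. After $O(d)$ rounds we compress the state to $d+1$ affine functions. This keeps the cost per round at $O(d^2)$ for every accuracy.
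3. We revoke curvature in stages whose slopes are summable. Restarting from the compressed state then loses only a constant factor per dimension.

**Applications.** For a convex set in $[-R,R]^d$ given by a separation oracle, we find a point of the set or rule out a ball of radius $r$ inside it with $O(d\log(2R/r))$ queries and $O(d^3\log(2R/r))$ operations. We also solve Lipschitz convex minimization, saddle-point problems, and monotone variational inequalities with $O(Q_d(\varepsilon))$ queries (Section 5.1). In online classification, Theorem 2 replaces the term $\varepsilon^{-2}$ in the Perceptron's hinge-loss bound by the optimal $Q_d(\varepsilon)$, up to constants (Section 5.2).

### 1.2 Related Work

Table 1 compares guarantees for convex feasibility. Appendix B discusses certificates and classification.

**Table 1.** Feasibility in $[-R,R]^d$ with inner radius $r\le R/2$. Here $\kappa=dR/r$, and $d^\omega$ is the cost of matrix multiplication. Constants are omitted and operation counts are amortized.

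| Method | Queries | Operations per query | Deterministic | Fast matrix multiplication |
|---|---|---|---|---|
| Ellipsoid method | $d^2\log\kappa$ | $d^2$ | yes | not used |
| Vaidya (1996) | $d\log\kappa$ | $d^\omega$ | yes | used |
| Lee et al. (2015) | $d\log\kappa$ | $d^2\log^{O(1)}\kappa$ | no | used |
| Jiang et al. (2020) | $d\log\kappa$ | $d^2$ | no | used |
| Zhou (2026), via regret | $dR/r$ | $d^2$ | yes | — |
| **This work** (Corollary 8) | $d\log(R/r)$ | $d^2$ | yes | not used |

Recent work on online inverse optimization bounds $\sum_t r_t(u)$ for a point $u$ that satisfies every cut. Cai et al. (2026) obtain $O(d)$. Gupta et al. (2026) introduce revocation and obtain $O(\sqrt d)$, and Zhou (2026) attains that order with $O(d^2)$ operations per round. Sakaue (2026) extends revocation to arbitrary subgradients and proves small-loss regret bounds. These regret bounds give $O(\sqrt d/\varepsilon)$ queries for feasibility on the unit ball, which is polynomial in $1/\varepsilon$.

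Several of our ingredients come from earlier work. Lemma 5 adapts the cancellation argument of Gupta et al. (2026) and Sakaue (2026, Lemma 4). Lemma 6 uses their comparison with the Hessian of the surviving terms. Sakaue (2026) uses its determinant form to bound storage, and also introduces initial terms with geometrically spaced thresholds. Both papers omit additions in rounds of small dual norm, as we do for Theorem 2. Simplices serve as localization sets in Yamnitsky and Levin (1982), with a slower volume decrease. Discarding constraints of small leverage is central to Vaidya (1996).

## 2 Preliminaries

**Notation.** Let $[a]_+:=\max\{a,0\}$ and $\|v\|_M:=\sqrt{v^\top Mv}$. The symbols $\lesssim$, $\gtrsim$, and $\asymp$ hide universal constants. We use the identity $\det(M+\gamma aa^\top)=(1+\gamma a^\top M^{-1}a)\det M$ and the Sherman–Morrison formula, which updates $M^{-1}$ after such a change in $O(d^2)$ operations.

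### 2.1 Protocol and Computational Model

The reply $g_t$ may depend on $z_t$ and on the whole history. The cuts need not have a common point. We count arithmetic operations, comparisons, and square roots on exact real numbers. We do not analyze bit complexity.

### 2.2 Frames

A *frame* $\mathcal F=(\ell_0,\dots,\ell_d)$ is a list of affine functions on $\mathbb R^d$, with gradients $a_0,\dots,a_d$, such that $\sum_j\ell_j\equiv d+1$ and $a_1,\dots,a_d$ are linearly independent. Its *center* is the unique point at which every $\ell_j$ equals one. Define
$$\det\mathcal F:=|\det(a_1,\dots,a_d)|,\qquad U(\mathcal F):=\sum_{j=0}^d\|a_j\|_2,\qquad N(\mathcal F,u):=\sum_{j=0}^d[-\ell_j(u)]_+.$$
The set $\{u:N(\mathcal F,u)=0\}$ is a simplex of volume $(d+1)^d/(d!\det\mathcal F)$. Hadamard's inequality and the AM–GM inequality give
$$d\,(\det\mathcal F)^{1/d}\le U(\mathcal F).\tag{2}$$

The initial frame $\mathcal F^\circ$ has $\ell_j(x)=1+\sqrt d\,x_j$ for $1\le j\le d$ and $\ell_0(x)=1-\sqrt d\sum_{j=1}^dx_j$. Since $\|u\|_1\le\sqrt d$ on the unit ball,
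$$(\det\mathcal F^\circ)^{1/d}=\sqrt d,\qquad U(\mathcal F^\circ)\le2d^{3/2},\qquad N(\mathcal F^\circ,u)\le2d\quad(u\in\mathbb B_2^d).\tag{3}$$
The simplex of $\mathcal F^\circ$ does not contain the ball when $d\ge2$. We need only the last bound in (3), and this saves the $\log d$ term.

## 3 Curvature Revocation on a Simplex

Our algorithms run in *phases*. A phase receives a frame $\mathcal F$ and a floor $\zeta\ge0$. It converts each reply into an affine function $\ell_t=r_t/s_t$, where $s_t>0$ and $s_t\ge\zeta$. The frame functions and these cut functions are the *terms* of the phase, and we treat their indices as distinct. Certain rounds with $s_t=\zeta$ are called *skips*, and $Z$ denotes their number.

**Theorem 3.** *Algorithm 1 ends within $3Cd$ rounds. It returns multipliers $\lambda_i\in[0,2]$ for all terms, equal to one on skips, such that $\sum_i\lambda_i\ell_i$ is a constant function with value $\Phi$. With $\mu_i:=\lambda_i/(2C)\le1/C$, one of the following holds.*

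*(i) The phase* succeeds. *It has lasted at least $Cd$ rounds, $\Phi\le2Cd$, and it returns a set of terms $J=\{i_1,\dots,i_d\}$ for which*
$$\ell'_j:=\mu_{i_j}\ell_{i_j}\quad(1\le j\le d),\qquad \ell'_0:=\Bigl(d+1-\frac{\Phi}{2C}\Bigr)+\sum_{i\notin J}\mu_i\ell_i\tag{4}$$
*form a frame $\mathcal F'$ with $\det\mathcal F'\ge2^d\det\mathcal F$.*

*(ii) The phase* fails, *and $\Phi\le2Z-Cd/5$.*

The constant in $\ell_0'$ is positive. For $\zeta=0$ there are no skips, and the theorem has a geometric reading. After a success, the points of the old simplex that satisfy all cuts lie in a new simplex whose volume is smaller by a factor of at least $2^d$. After a failure, $\Phi<0$ proves that there are no such points.

### 3.1 Movement, Addition, and Revocation

The phase maintains an iterate $z$, the multipliers, and a set $\mathcal A$ of *active* terms. Write $a_i:=\nabla\ell_i$. Each active term has an integer *level* $k_i\ge0$, which determines its curvature $\gamma_i$ and threshold $h_i$:
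$$\gamma_i:=\frac{8^{-k_i}}{64},\qquad h_i:=16\cdot4^{k_i},\qquad H:=\sum_{i\in\mathcal A}\gamma_ia_ia_i^\top.$$
To *revoke* an active term is to raise its level by one. This removes seven eighths of its curvature, and the term stays active. The two products that enter the analysis are
$$\gamma_ih_i=2^{-k_i}/4\qquad\text{and}\qquad\gamma_ih_i^2=4\cdot2^{k_i}.\tag{5}$$
The first is summable over levels, which keeps the multipliers bounded. The second grows with the level, which limits how much curvature the frame can lose.

A *survivor* is an active cut term of level zero. Let $S$ be the current number of survivors, and let $P:=\sum_{i\in\mathcal A}(2^{k_i}-1)$.

> **Algorithm 1: Phase$(\mathcal F,\zeta)$**
>
> Let $z$ be the center of $\mathcal F$. Make every frame function active with $\lambda_j=1$ and $k_j=0$. In each round $t$:
>
> 1. Query $z_t=z$ and receive $g_t$. Set $s_t=\max\{\|g_t\|_{H^{-1}},\zeta\}$, $\ell_t=r_t/s_t$, and $v=H^{-1}a_t$, where $a_t=-g_t/s_t$.
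> 2. Find the largest $\alpha\in[0,1]$ such that $|\ell_i(z+\alpha v)|\le h_i$ for all $i\in\mathcal A$.
> 3. *Move.* Set $z\leftarrow z+\alpha v$ and $\lambda_t\leftarrow\alpha$. For each $i\in\mathcal A$, set $\lambda_i\leftarrow\lambda_i-\alpha\gamma_i\langle a_i,v\rangle$.
> 4. Perform exactly one of the following.
>    - *Revocation.* If $\alpha<1$, revoke one $i\in\mathcal A$ with $|\ell_i(z)|=h_i$.
>    - *Addition.* If $\alpha=1$ and $s_t>\zeta$, make term $t$ active with $k_t=0$.
>    - *Skip.* If $\alpha=1$ and $s_t=\zeta$, make no further change.
> 5. If $S=Cd$, choose $J$ by applying Lemma 7 to $(\mu_ia_i)_{i\in\mathcal A}$ and return success. If $P+Z\ge Cd$, return failure.

A cut that is not activated in its own round stays inactive, and its multiplier never changes.

### 3.2 Invariants of a Phase

**Lemma 4.** *Every round of Algorithm 1 is well defined. Properties (i)–(iii) hold initially and after each round.*

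*(i) We have $H\succ0$ and $|\ell_i(z)|\le h_i$ for all $i\in\mathcal A$.*

*(ii) We have $\sum_i\lambda_ia_i=0$, where the sum is over all terms. Hence $\sum_i\lambda_i\ell_i$ is a constant $\Phi$.*

*(iii) Active terms have $\lambda_i\in[1/2,2]$. Inactive terms have $\lambda_i\in[0,1]$, with $\lambda_i=1$ on skips.*

*(iv) The potential $E:=\Phi+\frac12\sum_{i\in\mathcal A}\gamma_i\ell_i(z)^2$ increases by at most $1/2$ in a move and by $1/128$ in an addition. It decreases by $\frac74\cdot2^k$ when a term of level $k$ is revoked.*

The proof is in Section 3.4. Property (ii) connects the algorithm to follow-the-regularized-leader. Put $\beta_i:=\lambda_i+\gamma_i\ell_i(z)$, with $\gamma_i=0$ for inactive terms. Then (ii) says that $z$ minimizes $\sum_i(\gamma_i\ell_i^2/2-\beta_i\ell_i)$. Up to an additive constant, a revocation replaces part of one quadratic by its tangent at $z$, as in Sakaue (2026).

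### 3.3 Volume Decrease via Cancellation and Determinant Bound

We first show that a revocation pays for its own round and for the round that added the term, with a surplus.

**Lemma 5.** *At the end of each round, the phase has lasted at most $S+2P+Z$ rounds, and*
$$|\mathcal A|\le d+1+S+P,\qquad 128\,\Phi\le258d+65S+64Z-95P.\tag{6}$$

*Proof.* Let $A$ and $D$ count the additions and revocations so far. Then $D=\sum_{i\in\mathcal A}k_i\le P$. An added term that is not a survivor has been revoked, so $A\le S+P$. The number of rounds is $A+D+Z$, and $|\mathcal A|=d+1+A$. This proves the two counting bounds.

Initially, $E=\frac{129}{128}(d+1)\le\frac{258}{128}d$. By Lemma 4(iv), the revocations of term $i$ have decreased $E$ by $\frac74(2^{k_i}-1)$ in total. Since $\Phi\le E$,
$$128\,\Phi\le258d+64(A+D+Z)+A-224P.$$
Substituting $A\le S+P$ and $D\le P$ gives (6). ∎

Next, the survivors increase the determinant by a factor per dimension that is exponential in $C$. Revocations of frame terms lose only a factor polynomial in $C$.

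**Lemma 6.** *If $S=Cd$ and $P\le Cd$, then*
$$\det H\ge\Bigl(\frac{(65/64)^C}{64\,(2C)^3}\Bigr)^d(\det\mathcal F)^2.$$

*Proof.* Let $B:=\sum_{j=1}^d\gamma_ja_ja_j^\top$, where the sum is over the frame terms $1,\dots,d$ with their current curvatures. We have $\sum_{j=1}^d2^{k_j}\le d+P\le2Cd$. The AM–GM inequality gives $\prod_{j=1}^d2^{k_j}\le(2C)^d$, and therefore
$$\det B\ge\bigl(64\,(2C)^3\bigr)^{-d}(\det\mathcal F)^2.$$

For a survivor $t$, let $H_t$ be the matrix $H$ at the start of round $t$, and define
$$\overline H_t:=B+\frac1{64}\sum_{\text{survivors }i<t}a_ia_i^\top.$$
Frame curvatures never increase, and every earlier survivor had curvature $1/64$ in round $t$. Hence $\overline H_t\preceq H_t$. Round $t$ was an addition, so $s_t=\|g_t\|_{H_t^{-1}}$ and
$$a_t^\top\overline H_t^{-1}a_t\ge a_t^\top H_t^{-1}a_t=1.$$
Adding $a_ta_t^\top/64$ to $\overline H_t$ thus multiplies its determinant by at least $65/64$. After all $Cd$ survivors have been added in order, the resulting matrix is at most $H$ in the semidefinite order. ∎

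To compress the state, we use greedy row removal, a standard technique in subset selection (de Hoog and Mattheij, 2007; Avron and Boutsidis, 2013).

**Lemma 7.** *Given $b_1,\dots,b_n\in\mathbb R^d$ with $M:=\sum_ib_ib_i^\top\succ0$, one can find in $O(n^2d)$ operations a set $J$ of $d$ indices with $\det\bigl(\sum_{i\in J}b_ib_i^\top\bigr)\ge\det M/\binom nd$.*

*Proof.* Suppose $m>d$ vectors remain, and let $M'\succ0$ be the sum of their outer products. The scores $\sigma_i:=b_i^\top M'^{-1}b_i$ sum to $d$. Remove a vector of smallest score. The determinant is multiplied by $1-\sigma_i\ge(m-d)/m>0$, and $\prod_{m=d+1}^n(m-d)/m=1/\binom nd$.

The initial inverse and scores take $O(nd^2)$ operations. Removing $b_i$ raises each other score $\sigma_j$ by $(b_j^\top M'^{-1}b_i)^2/(1-\sigma_i)$. Since $n\ge d$, one removal takes $O(nd)$ operations, including the update of the inverse. ∎

*Proof of Theorem 3.* Before the last round, $S\le Cd-1$ and $P+Z\le Cd-1$. By Lemma 5, the phase therefore ends within $3Cd$ rounds. The claims about the multipliers are Lemma 4(ii) and (iii).

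At a failure, $S\le Cd$ and $P+Z\ge Cd$. Then (6) gives
$$128(\Phi-2Z)\le258d+65Cd-95(P+Z)\le(258-30C)d\le-\tfrac{128}5Cd,$$
which proves (ii).

A success takes at least $Cd$ additions, and its last round is an addition. Additions do not change $P+Z$, so $P+Z<Cd$. Now (6) gives $\Phi\le2Cd$ and $n:=|\mathcal A|\le3Cd$. In particular, $\binom nd\le(en/d)^d\le(9C)^d$.

Every active term satisfies $\mu_i^2\ge1/(16C^2)\ge4\gamma_i/C^2$. Hence $\sum_{i\in\mathcal A}\mu_i^2a_ia_i^\top\succeq(4/C^2)H$, and Lemmas 6 and 7 yield
$$\Bigl(\frac{\det\mathcal F'}{\det\mathcal F}\Bigr)^{2/d}\ge\frac1{9C}\cdot\frac4{C^2}\cdot\frac{(65/64)^C}{512\,C^3}=\frac{(65/64)^C}{1152\,C^6}\ge4.$$
The last step uses $(65/64)^C\ge e^{C/65}>e^{63}>2^{85}>4\cdot1152\,C^6$. Finally, $\sum_i\mu_i\ell_i\equiv\Phi/(2C)$, so the functions in (4) sum to $d+1$. Thus $\mathcal F'$ is a frame. ∎

### 3.4 Proof of the Invariants

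*Proof of Lemma 4.* The frame terms stay active with positive curvature, so $H\succ0$ and $s_t>0$. Initially $\ell_j(z)=1\le16$ for each frame term. If the threshold bounds hold before a round, then $\alpha=0$ is feasible in step 2, and the move preserves those bounds. If $\alpha<1$, maximality gives an active term with $|\ell_i(z)|=h_i$ after the move, and revocation only raises its threshold.

The definition of $s_t$ gives
$$\langle a_t,v\rangle=v^\top Hv=\|g_t\|_{H^{-1}}^2/s_t^2\le1,$$
with equality when $s_t>\zeta$. Since $\ell_t(z_t)=0$, a newly added term has $\ell_t(z)=1\le16$. This proves (i).

Property (ii) holds initially because the frame functions have a constant sum. A move changes $\sum_i\lambda_ia_i$ by $\alpha a_t-\alpha Hv=0$, and step 4 changes no multiplier.

For (iii), every term becomes active with $\lambda_i=1$ and $\ell_i(z)=1$. At that moment, $\beta_i=\lambda_i+\gamma_i\ell_i(z)$ equals $65/64$. Moves preserve $\beta_i$. By (5), a revocation at level $k$ changes it by at most $2^{-k}/4$ in absolute value. Also $|\gamma_i\ell_i(z)|\le2^{-k_i}/4$ by (i). Therefore
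$$\Bigl|\lambda_i-\frac{65}{64}\Bigr|\le\frac14\sum_{k=0}^{k_i}2^{-k}<\frac12.$$
An inactive term keeps the multiplier $\alpha$ of its own round.

For (iv), consider a move from $z_t$ and put $\delta_i:=\alpha\langle a_i,v\rangle$. By (ii), we may evaluate the new constant $\Phi$ at the old point $z_t$, where $\ell_t$ vanishes. So $\Phi$ changes by $-\sum_{i\in\mathcal A}\gamma_i\delta_i\ell_i(z_t)$. The quadratic part of $E$ changes by
$$\sum_{i\in\mathcal A}\gamma_i\delta_i\ell_i(z_t)+\frac12\sum_{i\in\mathcal A}\gamma_i\delta_i^2.$$
The linear sums cancel, leaving $\alpha^2v^\top Hv/2\le1/2$. An addition contributes $\gamma_t\ell_t(z)^2/2=1/128$. A revocation at level $k$ removes $\frac12\cdot\frac78\gamma_ih_i^2=\frac74\cdot2^k$, by (5). ∎

### 3.5 Computational Cost

A phase has $O(d)$ terms. We store them together with $H^{-1}$, using $O(d^2)$ numbers. Step 1 is a matrix–vector product. Steps 2 and 3 need $\ell_i(z)$ and $\langle a_i,v\rangle$ for each active term, followed by a ratio test. Step 4 changes $H$ by a matrix of rank at most one. Each round thus takes $O(d^2)$ operations.

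After a success, selecting $J$ takes $O(d^3)$ operations. So does computing the next center and initial inverse by Gaussian elimination. We charge this work to the at least $Cd$ rounds of the successful phase. For $\mathcal F^\circ$, the center is zero and $H=\frac d{64}(I+\mathbf 1\mathbf 1^\top)$, whose inverse takes $O(d^2)$ operations.

## 4 Certificates and Adaptation to Inconsistent Cuts

### 4.1 Accumulating a Certificate

> **Algorithm 2: Cutting Planes with Certificates**
>
> 1. In rounds $1,\dots,d$, run projected gradient descent on $\mathbb B_2^d$ from $z_1=0$ with step sizes $1/\sqrt t$.
> 2. Starting from $\mathcal F^\circ$, run phases with $\zeta=0$. After a success, continue from $\mathcal F'$. After a failure, halt.

Until the first phase ends, the output certificate is uniform on the rounds of step 1. Afterwards, it is given by the weights below, taken at the end of the latest finished phase. All other rounds receive weight zero.

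**Weights.** Call the functions of $\mathcal F^\circ$ and the functions $r_t$ received during phases the *sources*. We represent each current term as
$$\ell_i=b_i+\sum_{\varphi\in\mathcal G_i}w_\varphi\varphi,\qquad b_i\ge0,\quad w_\varphi\ge0,\tag{7}$$
where the groups $\mathcal G_i$ partition the sources seen so far. Each function of $\mathcal F^\circ$ starts in its own group with weight one. Each $r_t$ starts in its own group with weight $w_t=1/s_t$.

When a phase ends, we multiply all weights in $\mathcal G_i$ by $\mu_i$. After a success, we also merge the groups of the terms outside $J$. By (4), this gives a representation (7) of the new frame.

*Proof of Theorem 1.* For $T\le d$, the standard gradient-descent bound is $\sum_{t\le T}r_t(u)\le3\sqrt T$ for all $u\in\mathbb B_2^d$ (Zinkevich, 2003). The uniform certificate has residual at most $3/\sqrt T$, which implies (1).

At the end of any phase, the updated weights satisfy $\sum_\varphi w_\varphi\varphi\le\sum_i\mu_i\ell_i\equiv\Phi/(2C)$. Each function of $\mathcal F^\circ$ then has weight at most $1/C$. By (3),
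$$\sum_tw_tr_t(u)\le\frac\Phi{2C}+\frac{N(\mathcal F^\circ,u)}C\le\frac{\Phi+4d}{2C}\qquad(u\in\mathbb B_2^d).\tag{8}$$
Let $W:=\sum_tw_t$. We show that $W>0$ and take $p_t:=w_t/W$.

If the phase fails, then $Z=0$ and $\Phi\le-Cd/5<-4d$. The right side of (8) is negative. Hence $W>0$ and $\operatorname{Res}(p)<0$, so (1) holds from then on.

Otherwise, suppose it is the $m$th successful phase, with output $\mathcal F'$. The right side of (8) is at most $3d/2$. Taking gradients in (7) and using $\|g_t\|_2\le1$ gives $U(\mathcal F')\le W+U(\mathcal F^\circ)/C$. Theorem 3, (2), and (3) give $U(\mathcal F')\ge2^md^{3/2}$. Thus
$$W\ge(2^m-2/C)\,d^{3/2}\ge\tfrac34\,2^md^{3/2}\qquad\text{and}\qquad\operatorname{Res}(p)\le2^{1-m}/\sqrt d.$$

If no failure has occurred by round $T>d$, the number of finished phases is $m\ge\lfloor(T-d)/(3Cd)\rfloor$. The residual is at most $3\cdot2^{-m}/\sqrt d$, including when $m=0$. Since $6\cdot2^{1/(3C)}<7$, this proves (1).

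For $\varepsilon\ge7/\sqrt d$, it suffices to take $T=\lceil49/\varepsilon^2\rceil\le d$. For smaller $\varepsilon$, take $T=d+\lceil3Cd\log_2(7/(\varepsilon\sqrt d))\rceil$. Both choices are $O(Q_d(\varepsilon))$.

Section 3.5 bounds the cost of the phases. To obtain the weights, record for each term its factor $\mu_i$ and the function of the next frame that absorbs it. These records form a forest with $O(T)$ nodes. Each final weight is the initial weight times a product along a path to a root, so one backward pass computes all weights in $O(T)$ operations. ∎

### 4.2 Adaptation to Unknown Hinge Loss

When cuts may exclude the comparator, a positive floor limits the influence of each one. After a failure, we dilate the simplex about its center and try again. This resembles backtracking in noisy binary search (Feige et al., 1994).

> **Algorithm 3: Cutting Planes with Inconsistent Cuts**
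>
> - If $\varepsilon>1/\sqrt d$, use $z_1=0$ and $z_{t+1}=z_t-\varepsilon g_t$.
> - Otherwise, run phases from $\mathcal F^\circ$ with $\zeta=\varepsilon/2$. After a success, continue from $\mathcal F'$. After a failed phase with input $(\ell_j)_{j=0}^d$, continue from $((1+\ell_j)/2)_{j=0}^d$.

*Proof of Theorem 2.* Fix $u\in\mathbb B_2^d$ and $T$. Write $\xi_t:=[1-r_t(u)/\varepsilon]_+$ and $L:=L_T(u)$. If $\varepsilon>1/\sqrt d$, telescoping $\|z_t-u\|_2^2$ gives
$$\varepsilon(T-L)\le\sum_{t\le T}r_t(u)\le\frac1{2\varepsilon}+\frac{\varepsilon T}2.$$
Hence $T\le\varepsilon^{-2}+2L\le2Q_d(\varepsilon)+2L$.

Now let $\varepsilon\le1/\sqrt d$. Suppose that $K_{\rm s}$ phases have succeeded and $K_{\rm f}$ have failed by the end of round $T$. Let $\mathcal F_m$ be the input of phase $m$, put $N_m:=N(\mathcal F_m,u)$, and let $L^{(m)}$ be the sum of $\xi_t$ over that phase.

*Violation of the frames.* Since $s_t\ge\varepsilon/2$, each cut term satisfies $[-\ell_t(u)]_+\le2\xi_t$. After a success, (4) gives $N_{m+1}\le(N_m+2L^{(m)})/C$. After a failure, $N_{m+1}\le N_m/2$. In both cases, $N_{m+1}\le N_m/2+L^{(m)}$. Summing over finished phases and using (3), we get
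$$\sum_mN_m\le4d+2L.\tag{9}$$

*Number of failures.* A skip has $\lambda_t\ell_t(u)=2r_t(u)/\varepsilon\ge2-2\xi_t$. Every other cut has $\lambda_t\ell_t(u)\ge-4\xi_t$. Evaluating $\sum_i\lambda_i\ell_i$ at $u$ therefore gives
$$\Phi\ge2Z-2N_m-4L^{(m)}.$$
By Theorem 3(ii), a failed phase must have $2N_m+4L^{(m)}\ge Cd/5$. With (9), this yields
$$K_{\rm f}\le\frac{40(d+L)}{Cd}.$$

*Number of successes.* Each cut term has $\|a_t\|_2\le2/\varepsilon$, and a phase has at most $3Cd$ cuts. A success thus gives $U(\mathcal F_{m+1})\le U(\mathcal F_m)/C+6d/\varepsilon$, while a failure halves $U$. Since $U(\mathcal F^\circ)\le2d/\varepsilon$, every frame has $U\le7d/\varepsilon$.

A success at least doubles $(\det\mathcal F)^{1/d}$, and a failure halves it. By (2) and (3), $\sqrt d\,2^{K_{\rm s}-K_{\rm f}}\le7/\varepsilon$. Consequently,
$$T\le3Cd\,(K_{\rm s}+K_{\rm f}+1)\le3Cd\log_2\frac{14}{\varepsilon\sqrt d}+240(d+L).$$
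For $\varepsilon\le1/\sqrt d$, the terms other than $240L$ are $O(Q_d(\varepsilon))$.

Dilation preserves the center and multiplies the initial inverse Hessian by four. If we keep copies of both, restarting after a failure takes $O(d^2)$ operations. Section 3.5 covers all other costs. ∎

## 5 Applications

We apply Theorem 1 to convex optimization and Theorem 2 to online classification.

### 5.1 Convex Feasibility, Minimization, and Saddle Points

Given $z$, a *separation oracle* for a convex set $K$ either reports $z\in K$ or returns a unit vector $g$ with $\langle g,z-x\rangle\ge0$ for all $x\in K$.

**Corollary 8.** *Let $K\subseteq[-R,R]^d$ be convex and let $0<r\le R$. A deterministic algorithm finds a point of $K$, or proves that $K$ contains no Euclidean ball of radius $r$, using $O(d\log(2R/r))$ oracle calls and $O(d^3\log(2R/r))$ operations.*

*Proof.* Scale by $1/(R\sqrt d)$, so that $K\subseteq\mathbb B_2^d$, and put $\varepsilon:=r/(2R\sqrt d)$. Run Algorithm 2 until a query lies in $K$ or Theorem 1 guarantees a residual of at most $\varepsilon$. The center $u$ of a ball of radius $2\varepsilon$ in the scaled set would satisfy $r_t(u)\ge2\varepsilon$ for all $t$, which such a certificate excludes. Finally, $Q_d(\varepsilon)=d\log(1+4R^2/r^2)$. ∎

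Next, let $\mathcal K\subseteq\mathbb B_2^d$ be nonempty, closed, and convex. Let $F\colon\mathcal K\to\mathbb R^d$ satisfy $\|F(x)\|_2\le G$ for a known $G>0$.

**Corollary 9.** *With $O(Q_d(\varepsilon))$ evaluations of $F$, as many Euclidean projections onto $\mathcal K$, and $O(d^2Q_d(\varepsilon))$ further operations, a deterministic algorithm finds $\bar x\in\mathcal K$ with the following properties.*

*(i) If $F$ selects subgradients of a convex function $f$, then $f(\bar x)-f(u)\le G\varepsilon$ for all $u\in\mathcal K$.*

*(ii) If $F$ is monotone, then $\langle F(u),\bar x-u\rangle\le G\varepsilon$ for all $u\in\mathcal K$.*

*(iii) If $\mathcal K$ is a product of two sets and $F$ lists a subgradient and a negated supergradient of a convex–concave function on it, then the duality gap at $\bar x$ is at most $G\varepsilon$.*

*Proof.* We use the gradient correction of Cutkosky (2020), as does Sakaue (2026). Let $x_t$ be the projection of $z_t$ onto $\mathcal K$, and put $n_t:=z_t-x_t$. Define
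$$\widetilde g_t:=F(x_t)+c_tn_t,\qquad c_t:=[-\langle F(x_t),n_t\rangle]_+/\|n_t\|_2^2,$$
with $c_t:=0$ if $n_t=0$. The vector $\widetilde g_t$ is either $F(x_t)$ or its component orthogonal to $n_t$. Thus $\|\widetilde g_t\|_2\le G$ and $\langle\widetilde g_t,n_t\rangle\ge0$. For $u\in\mathcal K$, we also have $\langle n_t,x_t-u\rangle\ge0$, so
$$\langle\widetilde g_t,z_t-u\rangle=\langle\widetilde g_t,n_t\rangle+\langle F(x_t),x_t-u\rangle+c_t\langle n_t,x_t-u\rangle\ge\langle F(x_t),x_t-u\rangle.$$
If $\widetilde g_t=0$, stop and let $p$ be concentrated on round $t$. Otherwise, give $g_t=\widetilde g_t/G$ to Algorithm 2. Within $O(Q_d(\varepsilon))$ rounds, we obtain $p$ with
$$\sum_tp_t\langle F(x_t),x_t-u\rangle\le G\varepsilon\qquad(u\in\mathcal K).$$

Put $\bar x:=\sum_tp_tx_t$. In case (i), the $t$th inner product is at least $f(x_t)-f(u)$. In case (ii), it is at least $\langle F(u),x_t-u\rangle$. In case (iii), write $x_t=(x_t',x_t'')$ and $u=(u',u'')$, and call the function $f$. The inner product is then at least $f(x_t',u'')-f(u',x_t'')$. Each of these lower bounds is convex in $x_t$, so Jensen's inequality proves all three claims. ∎

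Appendix A shows that this query bound is optimal already for convex minimization.

### 5.2 Online Classification with Hinge Loss

In each trial $n$, the learner sees a nonzero example $\phi_n\in\mathbb B_2^d$, predicts its label, and then observes $y_n\in\{-1,1\}$. The learner is *proper* if it predicts with a halfspace chosen before the example arrives. For a margin $\varepsilon\in(0,1]$, let
$$L(u):=\sum_n[1-y_n\langle u,\phi_n\rangle/\varepsilon]_+.$$

**Corollary 10.** *Given $\varepsilon$, a proper deterministic learner makes at most*
$$c\,Q_d(\varepsilon)+240\min_{u\in\mathbb B_2^d}L(u)$$
*mistakes on every finite sequence. It uses $O(d)$ operations per prediction and $O(d^2)$ amortized operations per mistake. For $d\ge2$, $\varepsilon\le1/4$, and $b\ge0$, every learner makes $\Omega(Q_d(\varepsilon)+b)$ expected mistakes on some sequence with $\min_{u\in\mathbb B_2^d}L(u)\le b$.*

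*Proof.* Predict the sign of $\langle z_t,\phi_n\rangle$, where $z_t$ is the pending query of Algorithm 3. On a mistake, reply with $g_t=-y_n\phi_n$. Since $y_n\langle z_t,\phi_n\rangle\le0$, we have $r_t(u)\ge y_n\langle u,\phi_n\rangle$. After $T$ mistakes, therefore, $L_T(u)\le L(u)$, and Theorem 2 gives the upper bound. The lower bound is proved in Appendix A. ∎

## AI Usage

This manuscript, including its proofs, was written by an AI system (Claude). The proofs have not been machine-checked, and the algorithms have not been tested numerically.

## A Minimax Lower Bounds

The lower bounds use the classical bisection of a cube inscribed in the ball (Nemirovski and Yudin, 1983).

**Proposition 11.** *Let $d\ge1$ and $\varepsilon\le1/4$. Against any learner, an adversary can ensure that every certificate on at most $Q_d(\varepsilon)/32$ rounds has residual at least $2\varepsilon$.*

*Proof.* Set
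$$m:=\min\{d,\lfloor1/(16\varepsilon^2)\rfloor\},\qquad y:=\frac1{\varepsilon\sqrt m}\ge4,\qquad k:=\lfloor\log_2y\rfloor-1.$$
Then $k\ge\max\{1,\frac13\log_2y\}$ and $2^{-k}/\sqrt m\ge2\varepsilon$. If $m=d$, then $mk\ge\frac d9\log(1+y^2)=Q_d(\varepsilon)/9$. Otherwise, $mk\ge m\ge1/(32\varepsilon^2)\ge Q_d(\varepsilon)/32$.

Assign the interval $[-1/\sqrt m,1/\sqrt m]$ to each of the first $m$ coordinates, and spend $k$ rounds on each. In a round for coordinate $i$, let $\theta$ be the midpoint of its interval. If $z_{t,i}\ge\theta$, reply $e_i$ and keep the lower half. Otherwise, reply $-e_i$ and keep the upper half.

After any $T\le mk$ rounds, let $u$ have the current midpoints as its first $m$ coordinates and zeros elsewhere. Then $u\in\mathbb B_2^d$, and $r_t(u)\ge2^{-k}/\sqrt m\ge2\varepsilon$ for every $t\le T$. ∎

**Online classification.** Choose $m$ and $k$ as above, with $d-1$ in place of $d$. Then $mk\ge Q_{d-1}(\varepsilon)/32\ge Q_d(\varepsilon)/64$. In a trial for coordinate $i$ with midpoint $\theta$, present $(e_i-\theta e_d)/\sqrt2$ and draw a uniform label. Keep the upper half of the interval for label $1$ and the lower half for label $-1$. Any learner makes $mk/2$ mistakes in expectation.

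Let $\bar u$ be the final vector of midpoints, padded with zeros. Then $u:=(\bar u+e_d)/\sqrt2$ lies in $\mathbb B_2^d$ and has margin at least $2^{-k}/(2\sqrt m)\ge\varepsilon$ on every example. Hence $L(u)=0$.

Separately, $\lfloor b\rfloor$ trials with uniform labels force $\lfloor b\rfloor/2$ expected mistakes, while $L(0)\le b$. Since $Q_d(\varepsilon)\ge\log2$, the larger of the two bounds is $\Omega(Q_d(\varepsilon)+b)$. This completes the proof of Corollary 10.

**Convex minimization.** We use the following known bound. There is a constant $\delta_0\in(0,1/2]$ such that, for $\delta\le\delta_0$, minimizing convex functions that are $1$-Lipschitz in $\ell_\infty$ over $[-1,1]^m$ to accuracy $\delta$ requires $\Omega(m\log(1/\delta))$ first-order queries. This is due to Nemirovski and Yudin (1983); see Braun et al. (2017) for randomized algorithms.

For such a function $f$, the function $x\mapsto f(\sqrt m\,x)/\sqrt m$ is $1$-Lipschitz in $\ell_2$ on a cube inside the unit ball. Accuracy $\varepsilon$ for it corresponds to $\delta=\varepsilon\sqrt m$. For $\varepsilon\le\delta_0$, take $m=\min\{d,\lfloor\delta_0^2/\varepsilon^2\rfloor\}$. The same two cases as in Proposition 11 give $\Omega(Q_d(\varepsilon))$ queries for the problem class of Corollary 9(i).

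## B Additional Related Work

**Certificates.** Burrell and Todd (1985) extract dual variables from the ellipsoid method. Nemirovski et al. (2010) construct certificates for general cutting-plane schemes, and the passage from a certificate to the three guarantees in Corollary 9 follows their framework. Rodomanov and Nesterov (2023) combine the subgradient and ellipsoid methods at quadratic cost per round. Their geometric rate has an exponent of order $T/d^2$, compared with $T/d$ in (1).

**Mistake bounds.** Maass and Turán (1994) learn halfspaces in the separable case through cutting-plane methods, including Vaidya's. The Perceptron tolerates nonseparable data, with $O(\varepsilon^{-2}+L)$ mistakes. Applying Theorem 1 of Sakaue (2026) on the mistake rounds gives $L+O\bigl(\sqrt d/\varepsilon+(L\sqrt d/\varepsilon)^{1/2}\bigr)$ mistakes. That bound has a better coefficient on $L$ than ours, but it is polynomial in $1/\varepsilon$.

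The order of the bound in Corollary 10 can also be derived by running the Bayesian logistic mixture of Kakade and Ng (2004) on the mistake rounds. That predictor is improper and requires $d$-dimensional integrals, which Foster et al. (2018) and Di Gennaro et al. (2026) approximate by sampling. Corollary 10 attains this order with a single deterministic halfspace and quadratic work per mistake.
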